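# Learn, Retrieve, Learn: Where a Capacity-Limited In-Context Learner Uses Its Memory on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pretrained on finitely many tasks can answer a prompt by recalling one of them (*task retrieval*) or by estimating a rule from the prompt (*task learning*). Limited capacity is a standard explanation for the second behavior. We ask at which prompt lengths a model uses the capacity it does have. For $K$ random binary Markov chains and sequences of length $T$, the unconstrained Bayes predictor retrieves at all lengths from about $K$ to $T$. We prove that the best predictor with $r$ nats of capacity per task switches twice. It learns up to length about $\sqrt{KT}\,e^{-r/2}$, retrieves up to about $\sqrt{KT}\,e^{r/2}$, and then learns again. Its advantage over the add-one estimator is $r-\Theta(\sqrt{Ke^r/T})$ nats per sequence. Both statements hold when $1\le r\le\log(T/K)$ and $K^3e^r\ge T\log^4T$. The rate is attained by hiding blurred copies of the pretraining tasks among many fictitious ones. We prove analogous results for every alphabet size and Markov order.

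## 1. Introduction

In-context learning (ICL) has two recognized modes (Pan et al., 2023; Lin & Lee, 2024). In *task retrieval*, the prompt selects something stored during pretraining. In *task learning*, the prompt is the data from which a rule is estimated. Finite mixtures of Markov chains display both, and transformers move from the first to the second as the number $K$ of chains grows (Park et al., 2025; Gibson et al., 2026).

Li et al. (2026) analyze this transition through the Bayes predictor of the finite mixture. They realize it by a transformer of width linear in $K$. They then argue that a constrained class cannot afford retrieval for large $K$, so that its global minimizer favors learning. Their theorem on constrained minimizers takes $K$ exponential in the sequence length $T$, where the unconstrained optimum already learns. It therefore does not describe an optimum whose capacity is large enough to matter but too small for full retrieval.

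Such a model has many options. It could store a few tasks exactly, store all of them coarsely, or blend the two modes. These options help at different positions of the sequence, which leads to our question:

*At which prompt lengths does an optimal predictor of limited capacity use what it has memorized?*

The answer is a window in the middle, and two costs explain it. Detail that is used on prompts of length $n$ is not fully exploited by time $T$, and a fraction of about $n/T$ is lost. Conversely, a prompt of length $n$ distinguishes only about $n$ binary chains. At that resolution a fraction of about $K/n$ of the tasks coincide, and coincidences also waste capacity. The two costs balance at $n=\sqrt{KT}$.

### 1.1. Main Contributions

We measure capacity by the logarithm $B$ of the size of the hypothesis class. A predictor can then gain at most $r=B/K$ nats per sequence over task learning. We call the shortfall its *waste*.

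- We show that every predictor with small waste $\eta$ performs task learning at lengths well below $K/\eta$ and well above $\eta T$, whatever its architecture or training rule (Theorem 1).
- We determine the least possible waste. It has order $\sqrt{Ke^r/T}$, up to an additive $O(\log^2T/K)$ (Theorem 2).
- We determine the whole cumulative in-context loss curve of every predictor with waste of that order, up to an additive constant. The curve is flat, which means retrieval, on a window of logarithmic width $r$ centered at $\sqrt{KT}$ (Theorem 3). This covers the global minimizer among all programs of a given length (Corollary 1).
- We prove these results for multi-state higher-order chains, with no lower bound on transition probabilities (Theorem 4).

### 1.2. Related Work

**Competition between retrieval and learning.** Raventós et al. (2023) observed a task-diversity threshold for ICL. It has been related to training kinetics (Nguyen & Reddy, 2024), to corpus size (Cagnetta & Christensen, 2026), and, in experiments on Markov data, to a representational bottleneck (Gibson et al., 2026). Wurgaft et al. (2025) model a transformer as a blend of the two Bayes predictors, with a weight set by loss and Kolmogorov complexity and independent of prompt length. We optimize over all predictors of bounded complexity. Lin & Lee (2024) obtain retrieval followed by learning when the pretraining prior consists of clusters of a given width. Our pretraining prior is atomic, and a width emerges from the capacity constraint.

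**Information-theoretic limits on memorization.** The bound $B/K$ follows from the standard superadditivity argument used for generalization bounds (Xu & Raginsky, 2017; Bu et al., 2020). The closest work to our construction is Guo & Li (2026). They show that space-optimal memorization of random facts accepts false facts, as a Bloom filter does, and they compute a correction for finite key density. Their queries are exact keys, so there is no resolution to choose and no prompt length. To our knowledge, the second-order term in Theorem 2 and the window it selects are new. Our proofs also draw on collision statistics (Goldreich & Ron, 2000), the comparison of sampling with and without replacement (Diaconis & Freedman, 1980), and compression by rejection sampling (Harsha et al., 2010).

**Notation.** Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. Positive constants $c,C$ and those in $O(\cdot)$ depend only on the alphabet size and Markov order, unless further dependence is indicated.

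## 2. Problem Setup

We state the results for binary first-order chains first. Section 4 gives the general case.

**Markov data.** A task $\theta$ is a transition matrix on $\{0,1\}$, and its row $\theta_u$ is the law of the token that follows $u$. The first token $s_0$ has a fixed law $\mu$. The prompt of length $n$ is $X_n=(s_0,\dots,s_n)$, and its current context is $u_n=s_n$. Let $N_{uj}(X_n)$ count its transitions $u\to j$, and let $N_u=\sum_jN_{uj}$.

**Definition 1** (Li et al., 2026). *Under the prior $\Pi$, the rows of $\theta$ are independent and uniform. The pretraining family is $\Theta=(\theta^{(1)},\dots,\theta^{(K)})\sim\Pi^{\otimes K}$, with $K\ge2$. A sequence is generated from $\theta=\theta^{(J)}$, where $J$ is uniform on $\{1,\dots,K\}$.*

**Pretraining with limited capacity.** A predictor $f$ maps each prompt to a strictly positive next-token law $f(X_n)=f(\cdot\mid X_n)$. Its loss is
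$$\mathcal L_\Theta(f)=\mathbb E\Big[-\sum_{n=0}^{T-1}\log f(s_{n+1}\mid X_n)\,\Big|\,\Theta\Big].$$
Up to normalization and indexing, this is the objective of Li et al. (2026) with the shortest warm-up. Its unconstrained minimizer is $f_K^*(X_n)=\mathbb E[\theta_{u_n}\mid\Theta,X_n]$. Task learning is represented by the add-one rule
$$f^*_{\rm unif}(j\mid X_n)=\mathbb E[\theta_{u_nj}\mid X_n]=\frac{N_{u_nj}+1}{N_{u_n}+2}.$$

**Definition 2.** *A class $\mathcal F$ of predictors has capacity $B$ if $|\mathcal F|\le e^B$ and $\mathcal F$ is fixed before $\Theta$ is drawn. A pretrained predictor of capacity $B$ is an element $W\in\mathcal F$ selected from $\Theta$ by any rule, possibly randomized.*

The main example is a global minimizer $W\in\arg\min_{f\in\mathcal F}\mathcal L_\Theta(f)$. A transformer with $P$ trainable weights of $b$ bits each has capacity $Pb\log2$.

**Retrieval and learning errors.** We evaluate on a fresh sequence from Definition 1 and average over all randomness, including $\Theta$:
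$$\mathrm{Ret}_f(n)=\mathbb E\,\mathrm{KL}\big(\theta_{u_n}\,\|\,f(X_n)\big),\qquad \mathrm{Lrn}_f(n)=\mathbb E\,\mathrm{TV}\big(f(X_n),f^*_{\rm unif}(X_n)\big)^2.$$
The cumulative excess loss is $R_f(n)=\sum_{t<n}\mathrm{Ret}_f(t)$. We use the subscript "unif" when $f=f^*_{\rm unif}$. The capacity per task, the gain and the waste of $W$ are
$$r=B/K,\qquad G=\mathbb E\big[\mathcal L_\Theta(f^*_{\rm unif})-\mathcal L_\Theta(W)\big],\qquad \eta=r-G.$$
The waste is always nonnegative (Lemma 2).

## 3. Main Results

Two baselines fix the scale. The first is classical universal coding (Rissanen, 1984). Section A.1 proves both.

**Lemma 1.** *For $n\ge1$, we have $R_{\rm unif}(n)=\log n+O(1)$ and $R_{f_K^*}(n)=\log\min\{n,K\}+O(1)$.*

Thus learning costs about one nat each time the prompt grows by a factor $e$. Retrieval costs a bounded total over the entire range on which it operates. For $f_K^*$ that range is $[K,T]$.

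### 3.1. Task Learning on Short and Long Prompts

**Theorem 1.** *Let $W$ be a pretrained predictor with waste $\eta\le\bar\eta$, where $\bar\eta\in[1/T,1]$. For $\lambda\ge1$, let $\mathcal N_\lambda$ be the set of $n\in\{0,\dots,T-1\}$ such that*
$$n+1\le\frac{K}{\lambda\bar\eta}\qquad\text{or}\qquad n\ge\lambda\bar\eta T.$$
*Then*
$$\sum_{n\in\mathcal N_\lambda}\Big(\mathrm{Lrn}_W(n)+\big|\mathrm{Ret}_W(n)-\mathrm{Ret}_{\rm unif}(n)\big|\Big)\le C\big(\lambda^{-1/3}+\sqrt{\bar\eta}\,\big).\tag{1}$$

Section B contains the proof. Two points deserve emphasis.

- The bound controls a sum over positions and does not grow with $r$. Almost none of the gain is earned on $\mathcal N_\lambda$.
- On lengths $K\ll n\ll K/\bar\eta$ and $\bar\eta T\ll n<T$, the Bayes predictor retrieves but $W$ learns. Learning on these ranges is therefore caused by the capacity constraint.

**Takeaway:** A model that uses its capacity efficiently ignores its memory both early and late in the context.

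### 3.2. The Optimal Pretraining Loss

From now on, set
$$\varepsilon=\sqrt{Ke^r/T},\qquad n_-=K/\varepsilon=\sqrt{KT}\,e^{-r/2},\qquad n_+=\varepsilon T=\sqrt{KT}\,e^{r/2},$$
and assume
$$r\ge1,\qquad\varepsilon\le1.\tag{2}$$
The second condition reads $r\le\log(T/K)$. By Lemma 1, this upper limit is the gain of $f_K^*$ up to a constant.

**Theorem 2.** *Assume (2).*

*(i) Every pretrained predictor of capacity $B$ has $\eta\ge c\,\varepsilon$.*

*(ii) There is a class of capacity $B$ whose global minimizer has $\eta\le C\big(\varepsilon+\log^2T/K\big)$.*

See Section C for the proof. The construction has a simple form.

- Draw one sample sequence of length about $n_+$ from each pretraining task. Add samples from fresh, fictitious tasks until there are at least $2K/\varepsilon$ samples $y_i$, and forget which ones are real. Predict with
$$f(j\mid X_n)=\sum_i\alpha_i(X_n)\,\frac{N_{u_nj}(X_n)+N_{u_nj}(y_i)+1}{N_{u_n}(X_n)+N_{u_n}(y_i)+2},\tag{3}$$
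where the $\alpha_i$ are posterior weights. The fictitious samples save capacity because one list can then serve many families $\Theta$.
- The predictor (3) depends only on the transition counts and the last token. These are determined by the two attention layers in Li et al. (2026, proof of Theorem 2), so (3) fits their architecture with its unrestricted readout. We make no claim about the size of a standard network implementing that readout.

### 3.3. Task Retrieval on Intermediate Prompts

**Theorem 3.** *Assume (2), and let $W$ have waste $\eta\le A\varepsilon$. Uniformly for $1\le n\le T$,*
$$R_W(n)=\log\min\{n,n_-\}+\log_+(n/n_+)+O_A(1).\tag{4}$$
*In particular,*
$$\sum_{n_-\le n<n_+}\mathrm{Ret}_W(n)=O_A(1),\qquad\text{whereas}\qquad\sum_{n_-\le n<n_+}\mathrm{Ret}_{\rm unif}(n)=r+O(1).\tag{5}$$

The hypothesis holds for a canonical class. Fix a universal machine. Let $\mathcal F_B^{\rm prog}$ consist of the rational-valued predictors computed by programs shorter than $B/\log2-1$ bits. This class has capacity $B$.

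**Corollary 1.** *Assume (2) and $K\varepsilon\ge\log^2T$. Let $W$ be a global minimizer over the class of Theorem 2(ii), or over any class of capacity $B$ with no larger expected minimal loss. Then $c\varepsilon\le\eta\le C\varepsilon$. Hence (4) and (5) hold, and (1) holds with $\bar\eta=C\varepsilon$ whenever $C\varepsilon\le1$.*

*If $\mu$ is rational and $K$ is large enough, the same is true for $\mathcal F_B^{\rm prog}$, with constants that also depend on $\mu$ and the machine.*

Both statements are proved in Section D. They have the following consequences.

- Take $K=T^{1/2}$ and $r=\frac14\log T$. The Bayes predictor retrieves on $[T^{1/2},T]$. The constrained optimum learns up to $T^{5/8}$, retrieves up to $T^{7/8}$, and learns afterwards.
- If $r$ is fixed and $\varepsilon\to0$, then (1) places all but $o(1)$ of the gain in $[\sqrt{KT}/\lambda,\ \lambda\sqrt{KT}]$, however slowly $\lambda\to\infty$.
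- The predictor $f_K^*$ does not depend on $T$, but the window does. Longer pretraining sequences can turn retrieval into learning at a fixed prompt length, with $K$ and $B$ unchanged.

**Takeaway:** Diversity and sequence length set the center of the retrieval window, and capacity sets its width. Up to constant factors in $n$, the optimum retrieves when $|\log(n/\sqrt{KT})|<B/(2K)$.

## 4. Extension to Multi-State Higher-Order Markov Chains

Fix an alphabet of size $S\ge2$ and an order $m\ge1$. A task now has one row $\theta_u$ for each of the $S^m$ contexts. Under $\Pi$ the rows are independent and uniform on the simplex. The prompt $X_n$ consists of an initial block of $m$ tokens with law $\mu$, followed by $n$ tokens, and $u_n$ denotes its last $m$ tokens. The constant $2$ in the denominators of $f^*_{\rm unif}$ and (3) becomes $S$. Put
$$d=S^m(S-1),\qquad\varepsilon=\Big(\frac{Ke^r}{T^{d/2}}\Big)^{2/(d+2)},\qquad n_-=(K/\varepsilon)^{2/d},\qquad n_+=\varepsilon T.$$
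Then $\frac d2\log(n_+/n_-)=r$. The binary first-order case is $d=2$.

**Theorem 4.** *With these definitions:*

*(i) $R_{\rm unif}(n)=\frac d2\log n+O(1)$ and $R_{f_K^*}(n)=\min\{\frac d2\log n,\log K\}+O(1)$.*

*(ii) Theorem 1 holds with $K/(\lambda\bar\eta)$ replaced by $(K/\bar\eta)^{2/d}/\lambda$.*

*(iii) Theorem 2, Theorem 3 and Corollary 1 hold, with both logarithms in (4) multiplied by $d/2$.*

The appendices work at this level of generality, so they prove Theorem 4 together with its special case. On a logarithmic scale, the optimum trims the Bayes retrieval range $[K^{2/d},T]$ from the left and from the right in the ratio $2:d$.

## 5. Conclusions

An optimal predictor of limited capacity spends its memory on an interior range of prompt lengths and learns from the prompt elsewhere. We located that range up to constant factors and found the corresponding second-order term in the pretraining loss.

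The window is selected by small differences in loss, and the theorems do not locate it for models whose waste is of order one or larger. Whether gradient-trained transformers are efficient enough to display it is an empirical question, and we report no experiments. Our guarantees are averages over prompts from the pretraining tasks. The cases $r<1$ and $K\varepsilon<\log^2T$, and the effect of a long warm-up, remain open.

## References

Bu, Y., Zou, S., and Veeravalli, V. V. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

Cagnetta, F. and Christensen, C. L. In-context learning before specialisation: Theory of learning in a solvable topic model. arXiv:2610.21901, 2026.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Annals of Probability*, 1980.

Gibson, C., Cui, W., and Reddy, G. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.

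Goldreich, O. and Ron, D. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

Guo, A. and Li, J. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. *ICML*, 2026. arXiv:2602.00906.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

Li, W., Liu, H., Huang, Z., Chen, P., Jiang, R., and Wang, P. A unified perspective on task retrieval and learning in in-context learning on Markov data. *FoGen Workshop at ICML*, 2026.

Lin, Z. and Lee, K. Dual operating modes of in-context learning. *ICML*, 2024.

Nguyen, A. and Reddy, G. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.

Pan, J., Gao, T., Chen, H., and Chen, D. What in-context learning "learns" in-context: Disentangling task recognition and task learning. *Findings of ACL*, 2023.

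Park, C. F., Lubana, E. S., and Tanaka, H. Competition dynamics shape algorithmic phases of in-context learning. *ICLR*, 2025.

Raventós, A., Paul, M., Chen, F., and Ganguli, S. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.

Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.

Wurgaft, D., Lubana, E. S., Park, C. F., Tanaka, H., Reddy, G., and Goodman, N. D. In-context learning strategies emerge rationally. arXiv:2506.17859, 2025.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# Appendices

We use the setting of Section 4 and continue the test sequence indefinitely. The probability of a prompt $x$ under $\theta$ is $\mathbb P_\theta(x)$, and $\rho(x)=\int\mathbb P_\theta(x)\,d\Pi$. For a fixed context $u$, let $\tau_0<\tau_1<\cdots$ be the times $t\ge0$ with $u_t=u$. They are almost surely finite, $\tau_k\ge k$, and $N_u(X_{\tau_k})=k$. Section E contains three independent elementary facts (Lemmas 5–7).

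## A. Characterization of the Baselines and the Waste

### A.1. Proof of Lemma 1

The chain rule gives $R_{\rm unif}(n)=I(\theta;X_n)$. Lemma 7 with $V=\theta$ and $L=\sqrt n$ bounds this by $\frac d2\log n+C$.

For the lower bound, each coordinate of $\theta_u$ has posterior variance at most $1/(N_u+1)$. The Gaussian maximum-entropy bound on its $S-1$ free coordinates gives
$$I(\theta;X_n)\ge\frac{S-1}2\sum_u\mathbb E\log(N_u+1)-C.$$
Now $N_u\le k$ exactly when $\tau_k\ge n$. Lemma 6 therefore gives $\mathbb P(N_u+1\le yn)\le C\sqrt y$ for all $y>0$. Integrating this tail yields $\mathbb E\log(N_u+1)\ge\log n-C$.

Next,
$$R_{f_K^*}(n)=I(J;X_n\mid\Theta)=I(\theta;X_n)-I(\Theta;X_n),$$
which is at most $\min\{\log K,I(\theta;X_n)\}$. Take $Z$ from Lemma 7 with $L=\sqrt n$. Let $p$ be its law and $\hat p$ its empirical law over $\Theta$. Then
$$I(\Theta;Z)=\mathbb E\,\mathrm{KL}(\hat p\|p)\le\log\big(1+\mathbb E\chi^2(\hat p\|p)\big)\le\log(1+Cn^{d/2}/K).$$
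Since $I(\Theta;X_n)\le I(\Theta;Z)+C$, the matching lower bound follows. □

### A.2. Decomposition of the Waste

After $W$ is selected, relabel the tasks by an independent uniform permutation. They remain i.i.d., and each pair $(W,\theta^{(k)})$ now has the law of $(W,\theta)$. Define
$$\bar f_t=\mathbb E[\theta_{u_t}\mid W,X_t],\qquad\gamma_t=\mathbb E\,\mathrm{KL}\big(\bar f_t\,\|\,f^*_{\rm unif}(X_t)\big),\qquad\delta_t=\mathbb E\,\mathrm{KL}\big(\bar f_t\,\|\,W(X_t)\big),$$
$$g(n)=\sum_{t<n}\gamma_t=I(W;X_n),\qquad\mathrm{TC}=\sum_{k=1}^KI\big(\theta^{(k)};\theta^{(<k)}\mid W\big).$$

**Lemma 2.** *We have $\mathrm{Ret}_{\rm unif}(t)-\mathrm{Ret}_W(t)=\gamma_t-\delta_t$ and $\mathrm{Lrn}_W(t)\le\gamma_t+\delta_t$. Moreover, $r-\eta\le g(T)\le g(\infty)\le r$, and*
$$\eta\ \ge\ \frac{\mathrm{TC}}K+\sum_{t\ge T}\gamma_t+\sum_{t<T}\delta_t.\tag{6}$$

*Proof.* The first identity holds because $\bar f_t$ is the law of the next token given $(W,X_t)$. The bound on $\mathrm{Lrn}_W$ follows from the triangle inequality through $\bar f_t$ and Pinsker's inequality.

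Independence of the tasks gives
$$I(W;\theta^{(k)}\mid\theta^{(<k)})=I(W,\theta^{(<k)};\theta^{(k)})=I(W;\theta)+I(\theta^{(k)};\theta^{(<k)}\mid W).$$
Summing over $k$,
$$B\ge I(W;\Theta)=KI(W;\theta)+\mathrm{TC}\ge Kg(\infty)+\mathrm{TC},$$
where the last step is data processing. Combine this with $G=g(T)-\sum_{t<T}\delta_t$. □

## B. Proofs in Section 3.1

### B.1. Short Prompts

The next lemma says that information about independent samples from a small set makes them conditionally dependent.

**Lemma 3.** *Let $Z_1,\dots,Z_K$ be i.i.d. on $M$ points, with probabilities $0<p_z\le1/K$. Suppose all pairs $(W,Z_k)$ have the same law. Then*
$$\sum_{k=1}^KI(Z_k;Z_{<k}\mid W)\ \ge\ \frac{K(K-1)}{4M}\,\sinh^2\!\Big(\frac{I(W;Z_1)}2\Big).$$

*Proof.* Put $\nu_z=\mathbb P(Z_1=z\mid W)$ and $\kappa_z=\mathbb E\nu_z^2/p_z^2\ge1$. Fix $k$. Let $c_z=\#\{i<k:Z_i=z\}$, which has mean $a_z=(k-1)p_z\le1$. Conditioning on $W$ gives
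$$\mathbb E[\nu_zc_z]=(k-1)\,\mathbb E\nu_z^2=a_zp_z\kappa_z.$$
The factorial moments of a binomial variable give
$$\mathbb E[c_z^2(c_z-1)^2]\le a_z^4+4a_z^3+2a_z^2\le7a_z^2.$$
By Cauchy–Schwarz,
$$\mathbb E[\nu_zc_z^2]\le a_zp_z\kappa_z+\sqrt7\,a_zp_z\sqrt{\kappa_z}\le4a_zp_z\kappa_z.$$

For any law $Q$ and any $\psi\ge0$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(Q\|\nu)\ge-\mathbb E_Q\psi-\log\mathbb E_\nu e^{-\psi}\ge-\mathbb E_Q\psi+\mathbb E_\nu[\psi-\psi^2/2].$$
Apply it to the law $Q$ of $Z_k$ given $(W,Z_{<k})$, with $\psi(z)=w_zc_z$ and $w_z=(\kappa_z-1)/(4\kappa_z)$. Unconditionally, $Z_k$ is independent of $Z_{<k}$, so $\mathbb E\psi(Z_k)=\sum_zw_za_zp_z$. Therefore
$$I(Z_k;Z_{<k}\mid W)\ge\sum_za_zp_z\big(w_z(\kappa_z-1)-2w_z^2\kappa_z\big)=\frac{k-1}2\sum_zp_z^2\sinh^2\!\Big(\frac{\log\kappa_z}2\Big).$$
By Cauchy–Schwarz and the convexity of $\sinh$ on $[0,\infty)$, the last sum is at least $M^{-1}\sinh^2(\frac12\sum_zp_z\log\kappa_z)$. Finally, $\nu_z/p_z$ has mean one, so Jensen's inequality gives
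$$I(W;Z_1)=\sum_zp_z\,\mathbb E\Big[\frac{\nu_z}{p_z}\log\frac{\nu_z}{p_z}\Big]\le\sum_zp_z\log\kappa_z.$$
Sum over $k$. □

**Proposition 1.** *There is $C_0\ge1$ such that, for all $n\ge0$ and all $L$ with $L^d\ge C_0K$,*
$$g(n)\le2\log\Big(1+C\sqrt{\eta L^d/K}\Big)+\frac{Cn}{L^2}.$$

*Proof.* Let $Z_k$ be the cell of $\theta^{(k)}$ from Lemma 7. For large $C_0$, every cell has probability at most $1/K$. Data processing, Lemma 3 and (6) give
$$K\eta\ge\mathrm{TC}\ge\frac{K(K-1)}{CL^d}\sinh^2\big(I(W;Z)/2\big).$$
Use $e^y\le1+2\sinh y$ for $y\ge0$, and then Lemma 7 with $V=W$. □

### B.2. Long Prompts

The idea here is that a deviation from the add-one rule cannot decay faster than the reciprocal of the number of visits. Part of it must therefore survive past time $T$, where it counts as waste.

**Proposition 2.** *There is $C_1\ge1$ such that, for every real $x\ge1$,*
$$\sum_{t\ge x}\gamma_t\le C_1\Big[\Big(\frac{1+\eta T}x\Big)^{1/3}+\eta\Big].$$

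*Proof.* Fix a context $u$. Define
$$\mathcal G_k=\sigma(W,X_{\tau_k}),\quad a_k=\mathbb E[\theta_u\mid\mathcal G_k],\quad b_k=f^*_{\rm unif}(X_{\tau_k}),\quad\beta_k=\mathbb E\,\mathrm{KL}(a_k\|b_k).$$
The contribution of $u$ to $\sum_{t\ge x}\gamma_t$ is
$$\sum_{k\ge0}\mathbb E\big[\mathrm{KL}(a_k\|b_k)\,\mathbf 1\{\tau_k\ge x\}\big].\tag{7}$$
Since $\tau_l\ge l$, inequality (6) implies $\sum_{l\ge T}\beta_l\le\eta$.

**Step 1: Deviations persist.** Given $\theta$ and $\mathcal G_k$, the later exits from $u$ are i.i.d. with law $\theta_u$. Hence, for $l\ge k$ and $w=(k+S)/(l+S)$,
$$\mathbb E[a_l\mid\mathcal G_k]=a_k,\qquad\mathbb E[b_l\mid\mathcal G_k]=a_k+w(b_k-a_k).$$
Let $\Delta(a,b)=\sum_j(a_j-b_j)^2/(a_j+b_j)$. Then
$$\mathrm{KL}(a\|b)\ge\|\sqrt a-\sqrt b\|_2^2\ge\tfrac12\Delta(a,b),\qquad\Delta\big(a,a+w(b-a)\big)\ge\tfrac12w^2\Delta(a,b).$$
Joint convexity of relative entropy now gives $\beta_l\ge\frac14w^2\,\mathbb E\Delta(a_k,b_k)$. Summing over $l\ge T$, we obtain
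$$\mathbb E\Delta(a_k,b_k)\le\frac{4\eta(T+S)}{(k+S)^2}\qquad(k\le T).$$

**Step 2: From $\Delta$ to relative entropy.** For $y\ge0$, considering $y\le3$ and $y>3$ separately shows that
$$(y-1)^2\le\frac{4(y-1)^2}{y+1}+4(y-2)_+^2.$$
Together with $\mathrm{KL}\le\chi^2$ and conditional Jensen, this gives
$$\beta_k\le4\,\mathbb E\Delta(a_k,b_k)+4\sum_j\mathbb E\,\frac{(\theta_{uj}-2b_{kj})_+^2}{b_{kj}}.$$
Given $\theta$, we have $b_{kj}=(N+1)/(k+S)$ with $N\sim\mathrm{Bin}(k,\theta_{uj})$. For $k\ge2S$, the event $2b_{kj}<\theta_{uj}$ forces $N\le\frac34k\theta_{uj}$. By the Chernoff bound, this has probability at most $e^{-k\theta_{uj}/32}$.

The density of $\theta_{uj}$ is at most $S-1$. Each term of the last sum is therefore at most
$$(S-1)(k+S)\int_0^1y^2e^{-ky/32}\,dy\le C/k^2.$$
For $k<2S$, each term is at most $3S$. Thus $\beta_k\le C(1+\eta T)/(k+1)^2$ for all $k\le T$. Consequently, for every real $k_0\ge1$,
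$$\sum_{k\ge k_0}\beta_k\le C(1+\eta T)/k_0+\eta.$$

**Step 3: Rarely visited contexts.** By convexity, $\mathrm{KL}(a_k\|b_k)\le\mathbb E[\mathrm{KL}(\theta_u\|b_k)\mid\mathcal G_k]$. The event $\{\tau_k\ge x\}$ is determined by $X_{\tau_k}$. By Lemmas 5 and 6, the terms of (7) with $k<k_0$ total at most
$$\sum_{k<k_0}\frac{S-1}{k+1}\,\mathbb P(\tau_k\ge x)\le C\sqrt{k_0/x}.$$
Choose $k_0=(1+\eta T)^{2/3}x^{1/3}$ and sum over $u$. □

### B.3. Proof of Theorem 1

By Lemma 2, each summand in (1) is at most $2(\gamma_n+\delta_n)$, and $\sum_{n<T}\delta_n\le\bar\eta$. Proposition 2 at $x=\lambda\bar\eta T$ bounds the sum of $\gamma_n$ over the long prompts by $C(\lambda^{-1/3}+\bar\eta)$.

For the short prompts, put $x_0=(K/\bar\eta)^{2/d}$ and
$$L^2=\max\{x_0\lambda^{-2/3},\,(C_0K)^{2/d}\}.$$
Proposition 1 gives
$$g(\lfloor x_0/\lambda\rfloor)\le C\big(\lambda^{-d/6}+\sqrt{\bar\eta}+\lambda^{-1/3}\big).$$
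Since $d\ge2$ and $\bar\eta\le1$, this proves (1). □

## C. Proofs in Section 3.2

### C.1. Proof of Theorem 2(i)

Since $\varepsilon\le1$, we may assume $\eta\le1/(8C_1)$. Take $n=\lceil(8C_1)^3(1+\eta T)\rceil$. Lemma 2 and Proposition 2 give
$$g(n)\ge r-\eta-\tfrac14\ge r-\tfrac38.$$
Take $L^2=C_2\max\{n,K^{2/d}\}$, with $C_2$ so large that Proposition 1 applies and its last term is at most $\frac18$. Then
$$C\sqrt{\eta L^d/K}\ \ge\ e^{r/2-1/4}-1\ \ge\ (e^{-1/4}-e^{-1/2})\,e^{r/2},$$
where we used $r\ge1$. It follows that
$$\eta\,\max\{K,(\eta T)^{d/2}\}\ge cKe^r.$$
If the maximum is $K$, then $\eta\ge c$. Otherwise $\eta^{(d+2)/2}\ge cKe^r/T^{d/2}$. In both cases $\eta\ge c'\varepsilon$. □

### C.2. Information Left Unused at Time $T$

**Lemma 4.** *Let $\theta\sim\Pi$. Given $\theta$, let $X$ and $Y$ be independent prompts of lengths $T$ and $n\ge1$. Then*
$$I(Y;\theta\mid X)\le C\Big(\frac nT+T^{-(d+1)/(d+2)}\log(1+n)\Big).$$

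*Proof.* Reveal $Y$ one token at a time and apply Lemma 5 to the pooled counts. This gives
$$I(Y;\theta\mid X)\le\sum_u\mathbb E\sum_{i=0}^{N_u(Y)-1}\frac{S-1}{N_u(X)+i+S+1}\le(S-1)\sum_u\mathbb E\log\Big(1+\frac{N_u(Y)}{N_u(X)+1}\Big).$$
Fix $u$ and condition on $\theta$. Let $\xi=\xi(\theta)$ be as in Lemma 6. The gaps $\tau_i-\tau_{i-1}$ are i.i.d. copies of a return time $\zeta$, with mean $\bar\zeta$. The Markov property gives $\mathbb E(\zeta-t)_+\le\xi\,\mathbb P(\zeta>t)$. Summing over $t\ge0$ yields $\mathbb E\zeta^2\le2\xi\bar\zeta$.

For the chain generating $Y$, we have $N_u(Y)=\min\{k:\tau_k\ge n\}$. Wald's identity gives $\bar\zeta\,\mathbb EN_u(Y)\le n+\xi$.

For the chain generating $X$, take $k=\lfloor T/(4\bar\zeta)\rfloor$. The inequalities of Markov and Chebyshev give
$$\mathbb P(\tau_k\ge T)\le\mathbb P(\tau_0\ge T/2)+\mathbb P(\tau_k-\tau_0-k\bar\zeta\ge T/4)\le10\,\xi/T.$$
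Outside this event, $N_u(X)\ge k+1\ge T/(4\bar\zeta)$.

The expected logarithm is thus at most $4(n+\xi)/T+10(\xi/T)\log(1+n)$. It is also at most $\log(1+n)$. Hence it is at most
$$4n/T+C\log(1+n)\min\{1,\xi/T\}.$$
Average over $\theta$, using $\min\{1,y\}\le y^\alpha$ and Lemma 6 with $\alpha=(d+1)/(d+2)$. □

### C.3. Proof of Theorem 2(ii)

Set
$$n_0=\lceil C_3n_+\rceil,\qquad\Lambda=(n_0+1)^d,\qquad D_0=\lceil2K/\varepsilon\rceil,\qquad D_1=D_0+K^2\Lambda.$$
Since $n_+^{d/2}=e^rK/\varepsilon$, Section A.1 lets us choose the constant $C_3$ so that
$$I(\theta;X_{n_0})-\log D_0\ge r+1.\tag{8}$$
By (2), $T\ge2$, and each of $K,B,n_0,D_1$ is at most $T^C$. Put
$$B'=B-K\varepsilon-C_4\log T,$$
with $C_4$ chosen in Step 4. If $B'<1$, then $r\le\varepsilon+C\log T/K$ and the class $\{f^*_{\rm unif}\}$ suffices. So assume $B'\ge1$.

**Step 1: A bag of real and fictitious samples.** For a prompt $y$ of length $n_0$, let $\phi_y(\theta)=\mathbb P_\theta(y)/\rho(y)$. Lemma 5 gives $\phi_y\le\Lambda$. A *bag* is a multiset $v=\{y_1,\dots,y_D\}$ of such prompts. Put
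$$h_v=\frac1D\sum_{i=1}^D\phi_{y_i},\qquad h_\emptyset=1.$$
Let $f_v$ be the Bayes predictor for the prior $h_v\,d\Pi$. It has the form (3), and $f_\emptyset=f^*_{\rm unif}$.

Given $\Theta$, independently draw $Y_k\sim\mathbb P_{\theta^{(k)}}$ for $k\le K$ and $Y_i\sim\rho$ for $K<i\le D_1$. Define
$$U_D=\{Y_1,\dots,Y_D\},\qquad\sigma(v)=\sum_{k=1}^K\log h_v(\theta^{(k)}).$$
Let $D^*$ be the least $D\in[D_0,D_1]$ with $\sigma(U_D)\le B'$, and let $U=U_{D^*}$. If there is no such $D$, put $D^*=\infty$ and $U=\emptyset$. The construction is symmetric in the $K$ tasks.

**Step 2: The score nearly reaches the budget.** We claim that
$$\mathbb E\sigma(U)\ge B'-C\log^2T.\tag{9}$$
If $D_0<D^*<\infty$, then $h_{U_D}\ge\frac{D-1}Dh_{U_{D-1}}$ gives $\sigma(U)\ge B'-K/D_0\ge B'-1$. If $D^*=D_0$, then
$$\sigma(U)\ge\Sigma:=\sum_{k=1}^K\log\big(\phi_{Y_k}(\theta^{(k)})/D_0\big).$$
If $D^*=\infty$, then $\sigma(U)=0$ and $\sigma(U_{D_1})>B'$. In all three cases,
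$$\sigma(U)\ge B'-1-(B'-\Sigma)_+-\sigma(U_{D_1})_+.$$

The terms of $\Sigma$ are i.i.d., and $\mathbb E\Sigma\ge B+K$ by (8). Since $y\log^2y\le1$ on $(0,1]$,
$$\mathbb E\log^2\phi_{Y_1}(\theta^{(1)})=\int\phi\log^2\phi\;d(\rho\otimes\Pi)\le1+\log^2\Lambda.$$
The inequality $(y-K)_+\le y^2/(4K)$ now gives $\mathbb E(B'-\Sigma)_+\le\mathrm{Var}(\Sigma)/(4K)\le C\log^2T$.

Conditionally on $\theta^{(1)}$ alone, the variables $\phi_{Y_i}(\theta^{(1)})$ with $i\ge2$ are i.i.d., with mean $1$ and variance at most $\Lambda$. Hence
$$\mathbb E\sigma(U_{D_1})_+\le K\,\mathbb E\big|h_{U_{D_1}}(\theta^{(1)})-1\big|\le K\Big(\frac\Lambda{D_1}+\sqrt{\frac\Lambda{D_1}}\Big)\le2.$$
This proves (9).

**Step 3: Almost all of the score becomes gain.** Let $X^{(k)}$ be a fresh prompt of length $T$ from $\theta^{(k)}$, and let $\rho_v(x)=\int h_v(\theta)\mathbb P_\theta(x)\,d\Pi$. By symmetry, the gain of $f_U$ is
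$$G_U=\mathbb E\log\frac{\rho_U(X^{(1)})}{\rho(X^{(1)})}.$$
The function $\theta\mapsto h_v(\theta)\rho(x)/\rho_v(x)$ is a probability density with respect to $\Pi(\cdot\mid x)$. Nonnegativity of relative entropy therefore gives
$$\frac{\mathbb E\sigma(U)}K-G_U\le I(U;\theta^{(1)}\mid X^{(1)}).$$

Write $\mathbf X=(X^{(k)})_{k\le K}$ and $\mathbf Y=(Y_i)_{i\le D_1}$. The pairs $(\theta^{(k)},X^{(k)})$ are independent, so
$$I(U;\theta^{(k)}\mid X^{(k)})\le I(U;\theta^{(k)}\mid\theta^{(<k)},\mathbf X).$$
Also, $U$ is a function of $(\mathbf Y,D^*)$. Summing over $k$,
$$K\,I(U;\theta^{(1)}\mid X^{(1)})\le I(U;\Theta\mid\mathbf X)\le I(\mathbf Y;\Theta\mid\mathbf X)+H(D^*)\le K\,I(Y_1;\theta^{(1)}\mid X^{(1)})+\log D_1.$$
We have $n_0/T\le C\varepsilon$ and $\varepsilon\ge T^{-d/(d+2)}$. Lemma 4 thus gives $I(Y_1;\theta^{(1)}\mid X^{(1)})\le C\varepsilon$. With (9),
$$G_U\ge r-C\big(\varepsilon+\log^2T/K\big).\tag{10}$$

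**Step 4: A fixed class of bags.** Let $Q_D$ be the law of a bag of $D$ i.i.d. draws from $\rho$. For $v=\{y_1,\dots,y_D\}$ with $D\ge D_0$, averaging over orderings gives
$$\frac{\mathbb P(U_D=v\mid\Theta)}{Q_D(v)}=\frac{(D-K)!}{D!}\sum_{i_1,\dots,i_K\text{ distinct}}\ \prod_{k=1}^K\phi_{y_{i_k}}(\theta^{(k)})\le\frac{D^K(D-K)!}{D!}\,e^{\sigma(v)}.$$
Since $D\ge2K$, the last prefactor is at most $e^{K^2/D}\le e^{K\varepsilon}$.

Let $Q$ be the uniform mixture of $Q_{D_0},\dots,Q_{D_1}$ and the point mass at $\emptyset$. It has at most $D_1$ components. A nonempty $U$ always satisfies $\sigma(U)\le B'$, so for all $\Theta$ and $v$,
$$\mathbb P(U=v\mid\Theta)\le\Gamma\,Q(v),\qquad\Gamma:=D_1e^{B'+K\varepsilon}=D_1e^BT^{-C_4}.$$

Independently of $\Theta$, draw $\lceil\Gamma\log(2+B)\rceil$ bags from $Q$. Let $\mathcal F$ consist of their predictors and $f^*_{\rm unif}$. For large $C_4$, we have $|\mathcal F|\le e^B$.

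Given $\Theta$, scan the bags, accept $v$ with probability $\mathbb P(U=v\mid\Theta)/(\Gamma Q(v))$, and output the first accepted predictor. If none is accepted, output $f^*_{\rm unif}$. For every $\Theta$, each trial succeeds with probability $1/\Gamma$, and an accepted bag has the conditional law of $U$. The gain is therefore $(1-p_0)G_U$, where the failure probability satisfies $p_0\le1/(2+B)$.

Since $p_0r\le1/K$, this gain satisfies (10) with a larger constant. Some realization of $\mathcal F$ attains at least the average gain, and its global minimizer does at least as well. □

## D. Proofs in Section 3.3

### D.1. Proof of Theorem 3

By Lemma 2 and Section A.1, for $1\le n\le T$,
$$R_W(n)=R_{\rm unif}(n)-g(n)+\sum_{t<n}\delta_t=\frac d2\log n-g(n)+O_A(1).$$
Apply Proposition 1 with $L^2=C_0^{2/d}n_-$. Then $L^d=C_0K/\varepsilon\ge C_0K$ and $\eta L^d/K\le C_0A$. Hence $g(n)=O_A(1)$ for $n\le\lceil n_-\rceil$.

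Next, $(1+\eta T)/n_+\le1+A$. Proposition 2 and Lemma 2 therefore give $g(n)=r+O_A(1)$ for $n\ge\lceil n_+\rceil$.

Because $r=\frac d2\log(n_+/n_-)$, this proves (4) on both outer ranges. It also shows that $R_W(\lceil n_-\rceil)$ and $R_W(\lceil n_+\rceil)$ both equal $\frac d2\log n_-+O_A(1)$. As $R_W$ is nondecreasing, (4) holds between them. Taking differences gives (5). □

### D.2. Proof of Corollary 1

The first part follows from Theorems 1–3. For $\mathcal F_B^{\rm prog}$, it suffices to prove the bound in Theorem 2(ii).

Given any constant $C_5$, increasing $C_4$ in Section C.3 makes the class have at most $2^b$ members, for an integer $b$ with $b\log2\le B-C_5\log T$. The integers $K,T,n_0,D_1,b$ can be described in $O(\log T)$ bits, with a constant independent of $C_5$.

From these integers, a fixed program enumerates all lists of $2^b$ bags, each holding at most $D_1$ prompts of length $n_0$. It evaluates the expected minimal loss of each list to within $1/K$ and keeps the best list. The evaluation is possible because this loss is the integral over $\Theta$ of a minimum of finitely many polynomials with computable coefficients.

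A further $b$ bits identify any predictor on that list. For large $C_5$, all of them belong to $\mathcal F_B^{\rm prog}$, and the waste increases by at most $2/K$. In the case $B'<1$, use $f^*_{\rm unif}$, which has a program of constant length. □

## E. Auxiliary Results

**Lemma 5.** *Let $\theta\sim\Pi$. Given observed transitions with counts $N_{uj}$, the rows of $\theta$ are independent with laws $\mathrm{Dirichlet}((N_{uj}+1)_j)$. If $b$ is the posterior mean of $\theta_u$, then the posterior expectation of $\mathrm{KL}(\theta_u\|b)$ is at most $(S-1)/(N_u+S+1)$. After $n$ transitions, the posterior density with respect to $\Pi$ is at most $(n+1)^d$.*

*Proof.* The likelihood is proportional to $\prod_{u,j}\theta_{uj}^{N_{uj}}$, which gives the first claim. The second follows from $\mathrm{KL}\le\chi^2$ and $\mathrm{Var}(\theta_{uj})=b_j(1-b_j)/(N_u+S+1)$. For the third, the density of row $u$ is a multinomial probability times $\binom{N_u+S-1}{S-1}\le(N_u+1)^{S-1}$. □

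**Lemma 6.** *Let $\xi(\theta)$ be the largest expected value of $\min\{t\ge1:u_t=u\}$, over all targets $u$ and initial contexts. Then $\mathbb E\xi^\alpha<\infty$ for $0<\alpha<1$. Moreover, $\mathbb P(\tau_k\ge x)\le C\sqrt{(k+1)/x}$ for all $k\ge0$ and $x>0$.*

*Proof.* Between any two contexts there is a path of positive length at most $m$. A shortest such path leaves each context at most once. Its probability is therefore at least $\omega=\prod_u\min_j\theta_{uj}$, and so $\xi\le m/\omega$.

The rows are independent and each entry has bounded density, so $\mathbb E\omega^{-\alpha}<\infty$. Finally, $\mathbb E[\tau_k\mid\theta]\le(k+1)\xi$, and hence
$$\mathbb P(\tau_k\ge x)\le\mathbb E\min\{1,(k+1)\xi/x\}\le\sqrt{(k+1)/x}\;\mathbb E\sqrt\xi.\qquad\square$$

**Lemma 7.** *For each real $L\ge1$, there is a function $Z=Z(\theta)$ with at most $CL^d$ values, each of $\Pi$-probability at most $CL^{-d}$, with the following property. Whenever $V$ and $X_n$ are independent given $\theta$,*
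$$I(V;X_n)\le I(V;Z)+Cn/L^2.$$

*Proof.* Let $Z=(\lfloor L\sqrt{\theta_{uj}}\rfloor)_{u,j}$. Each vector $\sqrt{\theta_u}$ lies on the unit sphere of $\mathbb R^S$, which meets at most $CL^{S-1}$ grid cubes of side $1/L$. Within a cell, each entry of $\theta$ lies in an interval of length at most $2/L$. This proves the bounds on the number of cells and their probabilities.

Let $z$ be the upper corner of the cube containing $\sqrt{\theta_u}$, and define a row $q_u$ by $\sqrt{q_u}=z/\|z\|_2$. Then $\|\sqrt{\theta_u}-\sqrt{q_u}\|_2\le2\sqrt S/L$ and $\sqrt{\theta_{uj}/q_{uj}}\le\|z\|_2\le1+\sqrt S$. Therefore
$$\mathrm{KL}(\theta_u\|q_u)\le\sum_j\big(\sqrt{\theta_{uj}}-\sqrt{q_{uj}}\big)^2\Big(1+\sqrt{\theta_{uj}/q_{uj}}\Big)^2\le C/L^2.$$
The task $q$ is a function of $Z$. So, on prompts of length $n$,
$$I(\theta;X_n\mid Z)\le\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_q)\le Cn/L^2.$$
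The chain rule and data processing give $I(V;X_n)\le I(V;Z)+I(\theta;X_n\mid Z)$, which completes the proof. □
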